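# Computational universality of Gaussian symmetric neural networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

Take a symmetric network of $N$ binary neurons with independent standard Gaussian weights, zero diagonal and no external field, and fix $\delta>0$. We prove that, with probability tending to one, it simulates every neural network with at most $N^{c}$ neurons, $c=c(\delta)>0$, under every block-sequential mode whose largest block has between $N^\delta$ and $N-N^\delta$ neurons. No weight or threshold is adjusted: the simulated network is specified by the initial state alone. For a simulated network of fixed size and a block-sequential mode chosen independently of the weights, the only exceptions are the parallel and the sequential iteration. The proofs are non-constructive and the exponent $c$ is small.

## 1. Introduction

A neural network $(W,b,\mathscr Y,N)$ consists of a real $N\times N$ matrix $W$, thresholds $b\in\mathbb R^N$ and an ordered partition $\mathscr Y=(I_1,\dots,I_p)$ of $\{1,\dots,N\}$. Updating neuron $i$ in the configuration $x\in\{0,1\}^N$ means replacing $x_i$ by

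$$\mathbb 1\Big(\sum_j w_{ij}x_j-b_i\Big),$$

where $\mathbb 1(u)$ is $1$ for $u\ge0$ and $0$ for $u<0$. The number in parentheses is the *argument* of $i$. One step $F$ updates the blocks $I_1,\dots,I_p$ in turn, and the neurons of a block simultaneously. The partition is *parallel* if $p=1$ and *sequential* if $p=N$. A trajectory has *margin* $\delta$ if all the arguments evaluated along it have absolute value at least $\delta$.

We say that the network *contains* $f:\{0,1\}^n\to\{0,1\}^n$ with *time factor* $q$ if there are $n$ neurons, called visible, and a state $z$ of the other neurons such that

$$F^q(x,z)=(f(x),z)\qquad\text{for all }x\in\{0,1\}^n.$$

This is a simulation in the sense of Goles and Matamala [7] in which the coding is the identity.

Let $W$ be symmetric with zero diagonal. The parallel iteration has cycles of length at most two [9], and the only cycles of the sequential one are fixed points [10]. In contrast, Goles and Matamala [7] simulated any network of $n$ neurons by such a symmetric network of $6n$ neurons, under a suitable partition. Later, block-sequential majority networks were shown to have a PSPACE-complete prediction problem [8], and other symmetric families were shown to be intrinsically universal [15]. In all these results the connections and the partition are built for the system to be simulated. They leave open whether universality is a property of rare designed networks or of typical ones.

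We will prove that it is typical. Let $W$ be symmetric with zero diagonal, and let the $w_{ij}$, $i<j$, be independent standard Gaussian variables. Put $b_i=\frac12\sum_jw_{ij}$, and call the result the *Gaussian network* $\mathscr G(W,\mathscr Y)$. In the variables $\sigma=2x-1$ its rule is $\sigma_i\leftarrow\operatorname{sgn}(W\sigma)_i$, that of the Sherrington–Kirkpatrick spin glass at zero temperature and zero field. Define

$$\kappa(\mathscr Y)=\min\big(\max_l|I_l|,\;N-\max_l|I_l|\big).$$

This number is $0$ for the parallel mode, $1$ for the sequential mode and $N/2$ for two equal blocks. Our results are the following.

* With probability tending to one, and for all partitions at once, $\mathscr G(W,\mathscr Y)$ contains every neural network with at most $c(\kappa(\mathscr Y)/\log N)^c$ neurons, where $c>0$ is absolute. The time factor is $8$ per block of the simulated network (Theorem 2 and Corollary 1).
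* If $\mathscr Y$ is chosen independently of $W$ and is neither parallel nor sequential, then $\mathscr G(W,\mathscr Y)$ contains any fixed map with probability tending to one (Theorem 3).

The proof uses symmetry as a resource. A Gaussian network has, on average, exponentially many fixed points [1, 3], whereas the average is one if $w_{ij}$ and $w_{ji}$ are independent. We show that almost all the neurons can be frozen so as to give the remaining $N^{1/50}$ neurons nearly arbitrary thresholds (Theorem 1). We then find the simulator among the random weights.

Fixed points with a large margin were obtained by Minzer, Sah and Sawhney [13] for weights $\pm1$, subject to a numerically checked hypothesis. Dandi, Gamarnik and Zdeborová [4] obtained them for Gaussian weights, up to $o(N)$ exceptional neurons. From these works and from [5] we take the combination of second moment, log-concavity and concentration used in Section 2. Gating layers of neurons by a strong clock is also a known device [7, 8, 14]. Random non-symmetric networks are known to approximate given functions or finite trajectories when one may delete weights [12] or choose the biases [17]. Here neither is allowed, and the simulation is exact for all time.

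We begin with a normal form. A *circuit* of depth $d$ for $f$ has non-empty layers $0,\dots,d$, where layer $0$ holds $x$ and layer $d$ holds $f(x)$. Each node outside layer $0$ computes $\mathbb 1(\sum_ia_iy_i-b)$ from the preceding layer $y$, with integers $a_i,b$. The *size* is the number of nodes plus the sum of all the $|a_i|$ and $|b|$. A map $g$ of $\{0,1\}^\nu$ is *elementary of size $s$* if $\nu\le s$ and

$$g_k(x)=\mathbb 1\Big(\sum_ia_{ki}x_i-\tfrac12\Big),\qquad a_{ki}\in\mathbb Z,\qquad\sum_{k,i}|a_{ki}|\le s.$$

**Proposition 1.** *If $f$ has a circuit of size $s$ and depth $d$, there are an elementary map $g$ of size $2s$ and a vector $z$ with $g^d(x,z)=(f(x),z)$ for all $x$. The first $n$ coordinates of $g^l(x,z)$ vanish for $0<l<d$.*

**Proof.** Identify layers $d$ and $0$. Add to layer $l$ a node $e_l$, with $e_{l+1}$ computed as $\mathbb 1(e_l-\frac12)$. Replace each gate reading layer $l$ by $\mathbb 1(\sum_ia_iy_i-(b-1)e_l-\frac12)$. It is unchanged when $e_l=1$, and it returns $0$ when the whole layer $l$ is zero. Start with $x$ in layer $0$, $e_0=1$, and zeros elsewhere. □

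Below, $C$ and $c$ denote positive absolute constants which may change from line to line, and $N$ is sufficiently large.

## 2. Frozen states of Gaussian networks

We will use the following classical facts, for which see [2].

**Proposition 2.** *Let $X,X'$ be independent standard Gaussian vectors in $\mathbb R^k$.*

(i) *(Prékopa) If $K\subset\mathbb R^{k+1}$ is convex, then $t\mapsto\mathbb P((X,t)\in K)$ is log-concave.*

(ii) *(Anderson; Khatri–Šidák) If $K=-K$ is convex, then $\mathbb P(X+v\in K)\le\mathbb P(X\in K)$ for all $v$. Also $\mathbb P(X\in K\cap S)\ge\mathbb P(X\in K)\,\mathbb P(X\in S)$ for every slab $S=\{x:|v\cdot x|\le1\}$.*

(iii) *(Isoperimetry) If $A$ is closed and $\mathbb P(X\in A)\ge e^{-L}$, then $\mathbb P(\operatorname{dist}(X,A)>3\sqrt L)\le e^{-L}$.*

(iv) *(Nelson) The operators $T_\rho h(x)=\mathbb E\,h(\rho x+\sqrt{1-\rho^2}X')$ satisfy $T_\rho T_{\rho'}=T_{\rho\rho'}$. In Gaussian norms, $\|T_{1/\sqrt L}\,h\|_L\le\|h\|_2$ for $L\ge2$.*

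Let $\varphi$ and $\Phi$ be the standard Gaussian density and distribution function. Set

$$\omega=\Phi(\tfrac12)=0.69146\ldots,\qquad\lambda=\varphi(\tfrac12)/\omega=0.50916\ldots,\qquad\gamma=\lambda-\tfrac12>0,$$

$$r=\lfloor N^{1/50}\rfloor,\qquad m=N-r,\qquad L=2r^3.$$

Let $G$ be a symmetric $m\times m$ matrix with independent centred Gaussian entries, of variance $1$ above the diagonal and $2$ on it. Call $\sigma\in\{\pm1\}^m$ *stable* if $\sigma_i(G\sigma)_i\ge\gamma\sqrt m$ for all $i$. The probability $P$ of this event does not depend on $\sigma$. The *overlap* of $\sigma$ and $\tau$ is $\sigma\cdot\tau/m$.

**Lemma 1.** *Two vectors with overlap $\rho$ are both stable with probability at most*

$$Cm^2P^2\exp\big(m(0.454\rho^2+0.127\rho^4)\big).$$

**Proof.** By changes of sign we may assume $\sigma=(1,\dots,1)$ and $\rho\ge0$. Comparing covariances, $G\sigma/\sqrt m$ has the law of $(g_i+\zeta/\sqrt m)_i$, where the $g_i$ and $\zeta$ are independent standard Gaussians. Restricting to $\zeta\ge\lambda\sqrt m$ gives

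$$P\ge cm^{-1/2}\omega^me^{-m\lambda^2/2}.\tag{1}$$

Since $\lambda^2/2-\log\omega<\frac12$, this settles $\rho=1$. Let $0\le\rho<1$.

*Separation of the two sides.* Let $A$ be the set where the two vectors agree and $B$ its complement, so that $|A|=(1+\rho)m/2$. Let $\sqrt m\,u_i$ be the sum of row $i$ of $G$ over the side containing $i$, and $\sqrt m\,v_i$ its sum over the other side. Both vectors are stable exactly when $u_i\ge|v_i|+\gamma$ for all $i$. Put

$$Q_A(t)=\mathbb P(u_i\ge|v_i|+t\text{ for all }i\in A),$$

and define $Q_B$ likewise. Let $S=\sum_Av_i=\sum_Bv_i$. The five Gaussian objects

$$(u_i)_A,\quad(u_i)_B,\quad(v_i-S/|A|)_A,\quad(v_i-S/|B|)_B,\quad S$$

are uncorrelated, hence independent. Given $S$, the conditions on $A$ and on $B$ are therefore independent.

The conditional probability $P_A(S)$ of the conditions on $A$ is even and log-concave in $S$, so it is at most $P_A(0)$. The variable $S/|A|$ has variance at most $1$, so it lies in $[-1/m,1/m]$ with probability at least $c/m$. Hence $P_A(0)\le Cm\,Q_A(\gamma-1/m)$, and

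$$\mathbb P(\text{both stable})\le Cm\,Q_A(\gamma-1/m)\,Q_B(\gamma).\tag{2}$$

*One side.* Let $\Psi_\rho(t)$ be the probability that two standard Gaussians with correlation $\rho$ are both at most $t$. Writing $u_i=\sqrt{|A|/m}\,g_i+\zeta/\sqrt m$ on $A$, we get

$$Q_A(t)=\mathbb E\big[\Psi_\rho(\zeta/\sqrt m-t)^{|A|}\big].$$

The same holds for $B$ with $-\rho$. Define

$$D(\rho)=\frac{\Psi_\rho(1/2)}{\omega^2},\qquad\Theta(\rho)=\frac{1+\rho}{2\lambda}\,\frac{\Psi_\rho'(1/2)}{\Psi_\rho(1/2)}.$$

We check below that $0\le\Theta\le2$. Bound the concave function $\log\Psi_\rho$ by its tangent at $\frac12$ and integrate in $\zeta$. This gives

$$Q_A(\gamma-1/m)\le C\,(\omega^2D(\rho))^{|A|}\exp\Big(\frac{m\lambda^2}2\big[(\Theta(\rho)-1)^2-1\big]\Big),$$

and similarly for $B$. By (1) and (2), it remains to bound the quantity

$$\frac{1+\rho}2\log D(\rho)+\frac{1-\rho}2\log D(-\rho)+\frac{\lambda^2}2\big[(\Theta(\rho)-1)^2+(\Theta(-\rho)-1)^2\big].\tag{3}$$

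*The terms in $D$.* The Hermite expansion gives $D(\rho)=1+\sum_{j\ge1}d_j\rho^j$, with $d_j\ge0$, $d_1=\lambda^2$, $d_2=\lambda^2/8$ and $\sum_jd_j=(1-\omega)/\omega$. Thus $d_1+d_2\le0.292$ and $\sum_{j\ge3}d_j\le0.155$. We use the concavity of the logarithm, and then $\log(1+y)\le y-y^2/3$ on $[0,\frac12]$. The first two terms of (3) add up to at most

$$\log(1+0.292\rho^2+0.155\rho^4)\le0.292\rho^2+0.127\rho^4.$$

*The terms in $\Theta$.* Let $k=\sqrt{(1-\rho)/(1+\rho)}$, so that $1-\rho\le k\le1/(1+\rho)\le1-\rho/2$. From $\Psi'_\rho(t)=2\varphi(t)\Phi(kt)$ we obtain

$$\Theta(\rho)=\frac{(1+\rho)\Phi(k/2)}{\omega D(\rho)},\qquad\Theta(-\rho)=\frac{(1-\rho)\Phi(1/(2k))}{\omega D(-\rho)}.$$

As $\Phi$ is concave on $[0,\infty)$, we have $\omega\le\Phi(1/(2k))\le\omega/k$. As $\sum_jd_j<\frac12$ and $d_1>\sum_{j\ge2}d_j$, we have $k\le D(-\rho)\le1$. Therefore $|\Theta(-\rho)-1|\le\rho$.

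Concavity also gives $\omega-\rho(\omega-\frac12)\le\Phi(k/2)\le\omega(1-\lambda(1-k)/2)$, whence

$$\omega+(1-\omega)\rho\le(1+\rho)\Phi(k/2)\le\omega(1+\rho-\lambda\rho/2).$$

Moreover $1+\lambda^2\rho\le D(\rho)\le1+\rho(1-\omega)/\omega$. It follows that

$$0\le\Theta(\rho)-1\le(1-\lambda/2-\lambda^2)\rho\le0.49\rho.$$

The last term of (3) is thus at most $\frac12\lambda^2(1+0.49^2)\rho^2\le0.162\rho^2$. □

Call a family of vectors *$\varepsilon$-orthogonal* if distinct members have overlap at most $\varepsilon$ in absolute value.

**Lemma 2.** *With probability at least $m^{-4}$, there is an $m^{-1/4}$-orthogonal family of at least $\exp(m^{1/3})$ stable vectors.*

**Proof.** Let $Z$ be the number of stable vectors. By Chernoff's bound, the proportion of ordered pairs with overlap $\rho$ is at most $\exp(-m(\rho^2/2+\rho^4/12))$. By Lemma 1, the expected number of stable pairs with overlap $\rho$ is at most $Cm^2(\mathbb EZ)^2e^{-m\rho^2/500}$.

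Hence $\mathbb EZ^2\le Cm^3(\mathbb EZ)^2$, and the Paley–Zygmund inequality gives $Z\ge\mathbb EZ/2$ with probability at least $cm^{-3}$. Let $Z'$ count the ordered stable pairs with $|\rho|>m^{-1/4}$, equal pairs included. By Markov's inequality, $Z'\le(\mathbb EZ)^2e^{-\sqrt m/1000}$ except with probability $o(m^{-4})$. When both bounds hold, Turán's theorem gives an $m^{-1/4}$-orthogonal family of at least $Z^2/Z'\ge\frac14e^{\sqrt m/1000}$ stable vectors. □

The next lemma makes the probability very close to one, at the price of a smaller margin. Let $G^0$ be $G$ with its diagonal set to zero.

**Lemma 3.** *With probability at least $1-4e^{-L}$, there is a $2m^{-1/4}$-orthogonal family of at least $\frac12\exp(m^{1/3})$ vectors $\sigma$ such that $\sigma_i(G^0\sigma)_i\ge m^{1/5}$ for all $i$.*

**Proof.** Write $G=\sqrt{1-\varepsilon^2}\,G'+\varepsilon G''$, where $G',G''$ are independent copies of $G$ and $\varepsilon=m^{-1/10}$. By Proposition 2(iii), except with probability $e^{-L}$, some matrix $H$ with the property of Lemma 2 satisfies $\sum_{i,j}(G'_{ij}-H_{ij})^2\le18L$.

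Condition on such a $G'$, and let $\Sigma$ be the family attached to $H$. For $\sigma\in\Sigma$ we have $\|(G'-H)\sigma\|^2\le18Lm$. So the set

$$B(\sigma)=\{i:\sigma_i(G'\sigma)_i<\gamma\sqrt m/2\}$$

has at most $CL$ elements. Discard $\sigma$ if either

(a) $|\varepsilon(G''\sigma)_i|>\gamma\sqrt m/8$ for some $i$, or

(b) $|(G\sigma)_i|<2m^{1/5}$ for some $i\in B(\sigma)$.

Event (a) has probability at most $2m\exp(-cm^{1/5})$. By Markov's inequality, it affects a quarter or more of $\Sigma$ with probability at most $e^{-L}$.

For (b), take distinct $\sigma^1,\dots,\sigma^L\in\Sigma$ and indices $i_k\in B(\sigma^k)$. The variables $(G''\sigma^k)_{i_k}$ have variance $m+1$, and their covariances are at most $m^{3/4}+1$ in absolute value. Their covariance matrix has all eigenvalues at least $m/2$, so their joint density is at most $m^{-L/2}$. Condition (b) at $i_k$ confines the $k$th variable to a given interval of length $4m^{3/10}$. Summing over the indices, all $L$ vectors satisfy (b) with probability at most $(CLm^{-1/5})^L$.

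If (b) affects a quarter or more of $\Sigma$, then it affects all members of a random $L$-subset with probability at least $5^{-L}$. The former event therefore has probability at most $(5CLm^{-1/5})^L\le e^{-L}$. Finally, all $|G_{ij}|\le L$ except with probability $e^{-L}$.

Outside these exceptional events, at least half of $\Sigma$ is kept. A kept vector $\sigma$ has $\sigma_i(G\sigma)_i\ge\gamma\sqrt m/4$ for $i\notin B(\sigma)$, and $|(G\sigma)_i|\ge2m^{1/5}$ for all $i$. So $\tilde\sigma=\operatorname{sgn}(G\sigma)$ differs from $\sigma$ in at most $CL$ places, and

$$\tilde\sigma_i(G^0\tilde\sigma)_i\ge2m^{1/5}-CL^2\ge m^{1/5}.$$

Replacing each $\sigma$ by $\tilde\sigma$ changes overlaps by at most $CL/m\le m^{-1/4}$. □

We now show that such a family produces almost any prescribed input on $r$ further neurons. The moment estimate is of the type used by Taqqu [16] for weakly correlated Gaussian variables.

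**Lemma 4.** *Fix a $2m^{-1/4}$-orthogonal family $\Sigma$ with $|\Sigma|\ge\frac12\exp(m^{1/3})$, and a cube $Q\subset[-\sqrt m,\sqrt m]^r$ of side $e^{-r}$. Let $H$ be an $r\times m$ matrix of independent standard Gaussians. With probability at least $1-e^{-L}$, some $\sigma\in\Sigma$ has $H\sigma\in Q$.*

**Proof.** Each $X_\sigma=H\sigma/\sqrt m$ is standard Gaussian in $\mathbb R^r$. The cube $Q'=Q/\sqrt m$ has Gaussian measure $\alpha\ge e^{-2r^2}$. Let $h$ equal $1/\alpha-1$ on $Q'$ and $-1$ elsewhere, so that $h$ has mean zero. Since $L$ is even, the probability of failure is at most

$$\mathbb E\Big(\frac1{|\Sigma|}\sum_{\sigma\in\Sigma}h(X_\sigma)\Big)^L.$$

Expand the power. The tuples with a repetition contribute at most $L^2\alpha^{-L}/|\Sigma|\le e^{-2L}$.

For distinct $\sigma^1,\dots,\sigma^L$, the matrix of overlaps has all eigenvalues at least $1-\eta$, where $\eta=2Lm^{-1/4}$. Hence, jointly in law, $X_{\sigma^k}=\sqrt{1-\eta}\,\xi_k+\sqrt\eta\,Y_k$. Here all $\xi_k,Y_k$ are standard Gaussian vectors, and the $\xi_k$ are independent of each other and of $(Y_1,\dots,Y_L)$. Put $\theta=\eta L$. The inequalities of Hölder and Nelson give

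$$\Big|\mathbb E\prod_kh(X_{\sigma^k})\Big|=\Big|\mathbb E\prod_kT_{\sqrt\eta}\,h(Y_k)\Big|\le\|T_{\sqrt\eta}\,h\|_L^L\le\|T_{\sqrt\theta}\,h\|_2^L.$$

Now $\|T_{\sqrt\theta}\,h\|_2^2=\alpha^{-2}\,\mathbb P(X,X'\in Q')-1$, where $X,X'$ are standard with correlation $\theta$. On $[-1,1]^{2r}$, the ratio of their joint density to the product density is at most

$$(1-\theta^2)^{-r/2}\exp\big(\theta r/(1-\theta^2)\big).$$

This tends to $1$, because $\theta r=8r^7m^{-1/4}\to0$. So the distinct tuples also contribute at most $e^{-2L}$. □

**Theorem 1.** *With probability at least $1-N^{-3}$, the Gaussian network has the following property. Let $R$ be any set of at most $r=\lfloor N^{1/50}\rfloor$ neurons and let $\theta\in[-r^2,r^2]^R$. Then there are a state $z$ of the neurons outside $R$ and numbers $\theta'_i$ with $|\theta'_i-\theta_i|\le e^{-r}$ such that, in every configuration extending $z$:*

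(i) *a neuron outside $R$ keeps its state when updated;*

(ii) *the argument of $i\in R$ is $\sum_{j\in R}w_{ij}x_j-\theta'_i$.*

**Proof.** Cover $[-3r^2,3r^2]^r$ by at most $e^{2r^2}$ cubes of side $e^{-r}$. There are at most $N^r\le e^{r^2}$ sets $R$ of size $r$. For each of them apply Lemma 3 to the submatrix $G^0$ of $W$ outside $R$. Then apply Lemma 4, for each cube, to the matrix $H$ of weights between $R$ and its complement, which is independent of $G^0$. Require also that all $|w_{ij}|\le\log N$. The total probability of failure is at most

$$5e^{3r^2-L}+N^2e^{-(\log N)^2/2}\le N^{-3}.$$

Let $|R|=r$ and put $\beta_i=\sum_{j\in R}w_{ij}-2\theta_i$. There is a vector $\sigma$ as in Lemma 3 with $\|H\sigma-\beta\|_\infty\le e^{-r}$. Take $z=(1+\sigma)/2$. Then (ii) holds with $\theta'_i=\frac12\sum_{j\in R}w_{ij}-\frac12(H\sigma)_i$. For $i\notin R$, twice the argument differs from $(G^0\sigma)_i$ by at most $r\log N<m^{1/5}$. This gives (i).

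If $|R|<r$, complete $R$ with neurons of threshold $r^2$. Their arguments are always negative, so we may include them in $z$ with state $0$. □

## 3. Simulation in polynomial space

By Theorem 1, we may now select a small subnetwork and choose its thresholds. All the weights between the selected neurons remain random, and none can be removed. We therefore work with large groups of neurons and control only sums of weights.

Fix, independently of $W$, a partition and some *inner* neurons lying in one block. Fix also some *outer* neurons, whose blocks either all precede or all follow that block. The estimates below are uniform in these choices. Indices $t$ are taken modulo $4$.

**Lemma 5.** *Take $4M^3$ inner and $4M^3$ outer neurons. With probability tending to one as $M\to\infty$, there are disjoint sets $U_0,\dots,U_3$ (inner) and $V_0,\dots,V_3$ (outer), each of size $M$, with the following property. Give the inner neurons threshold $\frac12\sqrt M$ and the outer ones threshold $\frac32\sqrt M$. Then the subnetwork on these $8M$ neurons has a cycle of margin $\sqrt M/5$ in which the active set, just before the inner update of step $t$, is $U_t\cup V_t$.*

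**Proof.** Divide the neurons into cells of size $M^2$, and assign $M$ cells of the appropriate kind to each of the eight sets. A *selection* $T$ takes one neuron from each cell, and so defines the $U_t$ and $V_t$. For distinct $i,j\in T$ put

$$\sqrt M\,\mu^T_{ij}=\begin{cases}-2&\text{inside }U_t,\\2&\text{between }U_t\text{ and }V_t,\\1&\text{between }V_t\text{ and }U_{t+1},\end{cases}$$

and let all other entries of $\mu^T$ be zero.

In the intended cycle, the inner update replaces $U_{t-1}$ by $U_t$, and the next outer updates replace $V_{t-1}$ by $V_t$. Along this cycle, $i\in T$ sees four active sets $A_{i,t}$ when it is updated. For inner $i$ we have $A_{i,t}=U_t\cup V_t$. For outer $i$, the set $A_{i,t}$ is $U_t$ together with a subset of $V_{t-1}\cup V_t$ determined by the partition.

For inner $i$, the sum $\sum_{j\in A_{i,t}}\mu^T_{ij}$ is $\sqrt M$ on $U_{t+1}$, is $2/\sqrt M$ on $U_t$, and is $0$ elsewhere. For outer $i$, it is $2\sqrt M$ on $V_t$, is $\sqrt M$ on $V_{t-1}$, and is $0$ elsewhere. So it suffices to find $T$ with

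$$\Big|\sum_{j\in A_{i,t}}(w_{ij}-\mu^T_{ij})\Big|\le\frac{\sqrt M}4\qquad\text{for all }i\in T\text{ and all }t.\tag{4}$$

Let $\Lambda_T$ be the density of the law of $W+\mu^T$ with respect to that of $W$. Let $P_T$ be the probability of (4) under the shifted law. Define $X_T=\Lambda_T/P_T$ when (4) holds, and $X_T=0$ otherwise. Then $\mathbb EX_T=1$.

Let $T$ and $T'$ share $k$ neurons. Then $\sum_{i<j}\mu^T_{ij}\mu^{T'}_{ij}\le2k^2/M\le16k$, and so

$$\mathbb EX_TX_{T'}\le\frac{e^{16k}}{P_TP_{T'}}\;\mathbb P^*\big((4)\text{ holds for }T\text{ and for }T'\big),$$

where $\mathbb P^*$ is the law of $W+\mu^T+\mu^{T'}$.

By Anderson's inequality, the conditions for $T$ have $\mathbb P^*$-probability at most $P_T$. Among the conditions for $T'$, keep only those with $i\notin T$. They involve no pair inside $T$. Hence they are independent of the conditions for $T$, and they are centred under $\mathbb P^*$. Each of the $4k$ omitted conditions, when centred, has probability at least $1/10$, since $|A_{i,t}|\le3M$. By the Khatri–Šidák inequality, the kept conditions have probability at most $10^{4k}P_{T'}$.

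We conclude that $\mathbb EX_TX_{T'}\le C^k$. The average of $X_T$ over all selections thus has mean $1$ and second moment at most $(1+C/M^2)^{8M}=1+o(1)$. It is positive with probability tending to one. □

The next lemma obtains a prescribed non-symmetric matrix as an average over intermediate neurons.

**Lemma 6.** *Let $g$ be elementary of size $s$ on $\{0,1\}^\nu$. Take disjoint lists $X,X'$ of $\nu$ neurons, and $4s^5$ other neurons called candidates. With probability tending to one as $s\to\infty$, uniformly in $g$, there are a set $D$ of at most $s^5$ candidates and thresholds $|\theta_j|\le s^6$, $j\in D\cup X'$, such that for all $x$ the computation*

$$y_j=\mathbb 1\Big(\sum_{i\in X}w_{ji}x_i-\theta_j\Big)\quad(j\in D),\qquad x'_k=\mathbb 1\Big(\sum_{j\in D}w_{kj}y_j-\theta_k\Big)\quad(k\in X')$$

*has margin $4^{-s}$ and gives $x'=g(x)$.*

**Proof.** List each pair $(k,i)$ exactly $s^4|a_{ki}|$ times. For each item of the list, examine new candidates $j$ until one has $a_{ki}w_{ji}w_{kj}>0$, and put it in $D$. Each trial succeeds with probability $\frac12$. So $4s^5$ candidates suffice with probability $1-o(1)$, and we may argue as if the supply were unlimited.

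The weight vectors of the chosen neurons are independent. That of a neuron $j$ chosen for $(k,i)$ has density $1+\operatorname{sgn}(a_{ki}w_{ji}w_{kj})$ with respect to the Gaussian law. In particular, its weights to $X$ alone, or to $X'$ alone, are still standard Gaussian.

Put $\xi=2x-1$, $\eta_j=\sum_{l\in X}w_{jl}\xi_l$ and $\theta_j=\frac12\sum_{l\in X}w_{jl}$. The argument of $j$ is $\eta_j/2$. The probability that it is below $4^{-s}$ in absolute value, for some $j$ and $x$, is at most $Cs^52^s4^{-s}$.

Let $\alpha=(2/\pi)^{3/2}\arcsin(\nu^{-1/2})$, so that $1/(2\sqrt s)\le\alpha\le1$. For $j$ chosen for $(k,i)$,

$$\mathbb E[w_{kj}\operatorname{sgn}\eta_j]=\operatorname{sgn}(a_{ki})\sqrt{2/\pi}\;\mathbb E[\operatorname{sgn}w_{ji}\operatorname{sgn}\eta_j]=\alpha\operatorname{sgn}(a_{ki})\,\xi_i,$$

while $\mathbb E[w_{k'j}\operatorname{sgn}\eta_j]=0$ for $k'\ne k$. Hence $S_k=\sum_{j\in D}w_{kj}\operatorname{sgn}\eta_j$ has mean $s^4\alpha\sum_ia_{ki}\xi_i$.

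The sum $S_k$ has at most $s^5$ independent terms, each with the absolute value of a standard Gaussian. So it deviates from its mean by more than $s^4\alpha/2$ with probability at most $2e^{-cs^2}$. With probability $1-o(1)$ this happens for no $k$ and no $x$. Put

$$\theta_k=\tfrac12\sum_{j\in D}w_{kj}+\tfrac12s^4\alpha\Big(1-\sum_ia_{ki}\Big).$$

The argument of $k$ is then within $s^4\alpha/4$ of $s^4\alpha(\sum_ia_{ki}x_i-\frac12)$. It has the required sign and absolute value at least $1$. The bound on the thresholds holds whenever all the weights involved are at most $s$ in absolute value, which has probability $1-o(1)$. □

A *sample* is a set of $5s^{42}$ inner and $5s^{42}$ outer neurons.

**Proposition 3.** *There is an absolute constant $s_0$ with the following property. Let $s\ge s_0$, let $g$ be elementary of size $s$, and fix a sample. With probability at least $\frac12$, some subnetwork of the sample, with at most $s^{16}$ neurons and suitable thresholds in $[-s^{16},s^{16}]$, contains $g$ with time factor $4$ and margin $4^{-s}$. Its visible neurons are $0$ at times not divisible by $4$.*

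**Proof.** Each event required below has probability $1-o(1)$ as $s\to\infty$.

Apply Lemma 5 with $M=s^{14}$, and call the resulting subnetwork the clock. There remain $s^{42}$ unexamined inner neurons $j$. Their inputs $Z_{j,t}=\sum_{i\in U_t\cup V_t}w_{ji}$ are independent centred Gaussians of variance $2M$. Say that $j$ has *type $t+1$* if $Z_{j,t}\ge s^7$ and $Z_{j,t'}\le0$ for $t'\ne t$. This has constant positive probability, so there are at least $4s^5$ neurons of each type.

The weights among these neurons have not been examined. Choose lists $D_0,D_2$ of $\nu$ neurons of types $0$ and $2$. Lemma 6 gives a set $D_1$ of type $1$ which computes $g$ from $D_0$ to $D_2$. It also gives a set $D_3$ of type $3$ which computes the identity from $D_2$ to $D_0$. Give $j\in D_{t+1}$ the threshold $\theta_j+Z_{j,t}$. Lastly, require all weights in the sample to be at most $s$ in absolute value.

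The subnetwork consists of the clock and $D_0,\dots,D_3$, and it satisfies the stated bounds. Start with the clock on its cycle at step $0$, with $x$ on $D_0$, and with zeros on the other $D_t$.

Suppose that, before the inner update of step $t$, the clock is on its cycle and all other active neurons lie in $D_t$. Then $j\in D_{t+1}$ has argument $\sum_{i\in D_t}w_{ji}x_i-\theta_j$, as in Lemma 6. The other neurons outside the clock have argument at most $2s^6-s^7<-1$, and they take the value $0$. The arguments of the clock are perturbed by at most $s^6<s^7/5-1$, so it stays on its cycle.

By induction, after four steps $D_0$ holds $g(x)$ and every other neuron is back in its initial state. □

We can now prove the main result.

**Theorem 2.** *There is an absolute constant $K$ such that, for large $N$, the following holds with probability at least $1-N^{-2}$. Let $\mathscr Y$ be any partition, and let $f$ be any map with a circuit of depth $d$ and size $s$, where*

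$$Ks^{800}\log N\le\kappa(\mathscr Y).$$

*Then the Gaussian network $\mathscr G(W,\mathscr Y)$ contains $f$ with time factor $4d$. The visible neurons are $0$ at times not divisible by $4d$.*

**Proof.** By Proposition 1, after enlarging $K$, it suffices to treat elementary maps $g$ of size $s\ge s_0$ and to obtain time factor $4$. Since $s^{800}\le N$, we have $s^{16}\le r$ and $e^{-r}<4^{-s}$. So Theorem 1 realizes inside $\mathscr G(W,\mathscr Y)$ the trajectories of any subnetwork given by Proposition 3. It remains to find a successful sample for all $\mathscr Y$ and $g$ at once.

Fix $s$. Let $k=5s^{42}$, and choose a prime $\ell$ between $10k\log N$ and $30k\log N$. An *array* consists of $2k$ disjoint columns of neurons, each indexed by $\mathbb Z/\ell\mathbb Z$, together with a block number in $\{1,\dots,N\}$ for each of these neurons. The block numbers must make the first $k$ columns inner and the others outer. There are at most $N^{4k\ell}\le e^{0.4\ell^2}$ arrays.

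For $a,b\in\mathbb Z/\ell\mathbb Z$, taking entry $a+bj$ of column $j$, for every $j$, gives a sample. Two of these $\ell^2$ samples share at most one neuron, so their weights are independent. For a given array and a given $g$, they all fail with probability at most $2^{-\ell^2}$.

There are at most $s(2s+1)^{s^2}\le e^{0.1\ell^2}$ maps $g$. So the probability that some array fails for some $g$ is at most $e^{-0.19\ell^2}\le N^{-5}$. Sum over $s\le N$, and add the probability of failure in Theorem 1.

Finally, consider the largest block of $\mathscr Y$. It has at least $\kappa(\mathscr Y)$ neurons, and at least $\kappa(\mathscr Y)/2$ neurons lie on one side of it. For large $K$ we have $\kappa(\mathscr Y)\ge2k\ell$, so $\mathscr Y$ provides an array. □

**Corollary 1.** *There is an absolute constant $c>0$ such that, on the event of Theorem 2, for every $\mathscr Y$, the network $\mathscr G(W,\mathscr Y)$ contains every neural network with arbitrary real weights and $n\le c(\kappa(\mathscr Y)/\log N)^c$ neurons. The time factor is $8p$ if the simulated network has $p$ blocks.*

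**Proof.** By Goldmann, Håstad and Razborov [6], every threshold function of $n$ variables has a depth-two circuit with polynomially many gates and polynomially bounded integer weights. Composing these circuits block by block gives depth $2p$ and size polynomial in $n$. □

In particular, for most $W$, updating one half of the neurons and then the other half yields a single dynamical system containing all networks of size $N^{c}$, for some absolute $c>0$.

**Corollary 2.** *Fix $\delta>0$, and let $W_N$ be Gaussian of size $N$ for each $N$. Almost surely the following holds for every sequence of partitions with $\kappa(\mathscr Y_N)\ge N^\delta$ for large $N$.*

(i) *For large $N$, the network $\mathscr G(W_N,\mathscr Y_N)$ has a cycle of length at least $2^{N^{c\delta}}$.*

(ii) *Its prediction problem is PSPACE-hard under non-uniform reductions. Precisely, for every language in PSPACE and every $n$, there are $N=n^{O(1)}$, $n$ input neurons, a state $z$ of the other neurons, and a neuron $v$ with this property: a word $x\in\{0,1\}^n$ is in the language if and only if $v$ is ever active on the trajectory of $(x,z)$.*

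**Proof.** By the Borel–Cantelli lemma, Theorem 2 applies to all large $N$. For (i), take $f(x)=x+1\bmod2^n$. For (ii), take the transition map of a polynomial-space machine, with the input bits among the coordinates and a coordinate $v$ indicating acceptance. Both maps have circuits of polynomial size. □

## 4. Arbitrary block-sequential modes

Theorem 2 says nothing when $\kappa(\mathscr Y)$ is very small, for instance when one neuron is updated apart from all the others. For a fixed simulated map, these modes can be treated as well.

**Theorem 3.** *For every $f:\{0,1\}^n\to\{0,1\}^n$ and $\varepsilon>0$ there is $N_0$ with the following property. If $N\ge N_0$ and $\mathscr Y$ is a fixed partition, neither parallel nor sequential, then $\mathscr G(W,\mathscr Y)$ contains $f$ with probability at least $1-\varepsilon$. If $\mathscr Y$ is parallel or sequential, it contains no map with a cycle of length at least three.*

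**Proof.** The last assertion follows from [9, 10]. For the first, Proposition 1 reduces the problem to an elementary map $g$ on $\{0,1\}^\nu$. We build two finite symmetric networks with zero diagonal which contain $g$ with positive margin.

*First network.* Put $c_1,c_2,c_3$ in one block and $e$ in another. Join $e$ to each $c_i$ with weight $3$, join $c_1$ to $c_2$ with weight $-3$, and join $c_3$ to $c_1$ and $c_2$ with weight $-1$. The thresholds of $e,c_1,c_2,c_3$ are $\frac92,-\frac12,-\frac12,\frac12$. If $c_1=c_2=u$ and $c_3=v$, then $e$ becomes $u$, and next $(u,v)$ becomes $(1-v,u)$. This is a clock with four states $(u_t,v_t)$.

Add four layers $D_0,\dots,D_3$ of $\nu$ neurons to the block of the $c_i$. Join $i\in D_0$ to $k\in D_1$ with weight $a_{ki}$. Join the other cyclically consecutive layers by identity matrices. Join $j\in D_{t+1}$ to $c_1$ and $c_3$ with weights $\pm B$, and choose its threshold so that its argument is

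$$(\text{input from the layers})-\tfrac12-B(|u-u_t|+|v-v_t|).$$

For large $B$, the layer $D_{t+1}$ reads $D_t$ at step $t$ and is cleared at the other steps. Multiply the internal weights and thresholds of the clock by a large constant, so that the layers do not affect it. This network contains $g$ with time factor $4$.

*Second network.* The clock is a block of two neurons, with weight $-1$ and thresholds $-\frac12$. Started in equal states, they alternate. There are three layers, joined cyclically as above. Their neurons form singleton blocks, all on the same side of the clock, in the order $D_1,D_0,D_2$. As before, use the clock to clear $D_0$ at even steps and $D_1,D_2$ at odd steps, and scale it up.

At an even step, $D_1$ receives $g(x)$ from $D_0$, then $D_0$ is cleared, and then $D_2$ copies $D_1$. At an odd step, $D_1$ is cleared, then $D_0$ copies $D_2$, and then $D_2$ is cleared. So $g$ is contained with time factor $2$. By rescaling the network, and exchanging $0$ and $1$ at one clock neuron if needed, the weight of the clock can be made any non-zero number.

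*Finding them in $W$.* Suppose that some block has at least $\sqrt N$ neurons. Pick $e$ outside it, and choose as many disjoint groups of $4\nu+3$ neurons in it as possible. Each group, together with $e$, has a fixed positive probability that its weights approximate the first network well enough to keep half the margin. These events are independent, so one occurs with probability $1-o(1)$.

Otherwise there are more than $\sqrt N$ blocks. Pick two neurons $i,j$ in a common block, and condition on $w_{ij}$. With probability at least $1-\varepsilon/2$, the value $|w_{ij}|$ lies in a fixed compact subset of $(0,\infty)$. At least $(\sqrt N-1)/2$ blocks lie on one side of their block. Take one neuron from each of these, and form groups of $3\nu$. The same argument finds an approximation of the second network, with clock $\{i,j\}$.

In both cases the size and the thresholds are bounded, and the margin is bounded below, independently of $N$. Theorem 1 completes the proof. □

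## 5. Conclusions

The universality found in [7] for designed symmetric networks holds for typical Gaussian ones, in polynomial instead of linear space. One matrix serves all simulated networks of size $N^{c\delta}$ and all partitions with $\kappa(\mathscr Y)\ge N^\delta$. For fixed maps and partitions chosen in advance, the two classical convergence theorems describe the only exceptions among block-sequential modes.

The results concern special initial states, and we give no efficient way to find them. The hardness results of [11] for states with margin of order $\sqrt N$ suggest that this may be difficult. The exponent $800$ has not been optimized. We do not know whether polynomial space requires $\kappa(\mathscr Y)$ to be a power of $N$, nor whether the results extend to Hebbian weights or to the refractory networks of [7].

## References

[1] L. Addario-Berry, L. Devroye, G. Lugosi and R.I. Oliveira, Local optima of the Sherrington–Kirkpatrick Hamiltonian, *J. Math. Phys.* **60** (2019) 043301.

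[2] V.I. Bogachev, *Gaussian Measures* (Amer. Math. Soc., Providence, 1998).

[3] A.J. Bray and M.A. Moore, Metastable states in spin glasses, *J. Phys. C* **13** (1980) L469–L476.

[4] Y. Dandi, D. Gamarnik and L. Zdeborová, Maximally-stable local optima in random graphs and spin glasses: phase transitions and universality, arXiv:2305.03591.

[5] D. Gamarnik and Q. Li, On the max-cut of sparse random graphs, *Random Structures Algorithms* **52** (2018) 219–262.

[6] M. Goldmann, J. Håstad and A. Razborov, Majority gates vs. general weighted threshold gates, *Comput. Complexity* **2** (1992) 277–300.

[7] E. Goles and M. Matamala, Symmetric discrete universal neural networks, *Theoret. Comput. Sci.* **168** (1996) 405–416.

[8] E. Goles, P. Montealegre, V. Salo and I. Törmä, PSPACE-completeness of majority automata networks, *Theoret. Comput. Sci.* **609** (2016) 118–128.

[9] E. Goles and J. Olivos, Periodic behaviour of generalized threshold functions, *Discrete Math.* **30** (1980) 187–189.

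[10] J.J. Hopfield, Neural networks and physical systems with emergent collective computational abilities, *Proc. Natl. Acad. Sci. USA* **79** (1982) 2554–2558.

[11] B. Huang and M. Sellke, Strong low degree hardness for stable local optima in spin glasses, arXiv:2501.06427.

[12] E. Malach, G. Yehudai, S. Shalev-Shwartz and O. Shamir, Proving the lottery ticket hypothesis: pruning is all you need, in: *Proc. 37th Internat. Conf. on Machine Learning* (2020).

[13] D. Minzer, A. Sah and M. Sawhney, On perfectly friendly bisections of random graphs, arXiv:2305.03543.

[14] P. Orponen, The computational power of discrete Hopfield nets with hidden units, *Neural Comput.* **8** (1996) 403–415.

[15] M. Ríos-Wilson and G. Theyssier, On symmetry versus asynchronism: at the edge of universality in automata networks, arXiv:2105.08356.

[16] M.S. Taqqu, Law of the iterated logarithm for sums of non-linear functions of Gaussian variables that exhibit a long range dependence, *Z. Wahrsch. Verw. Gebiete* **40** (1977) 203–238.

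[17] E. Williams, A. Payeur, A.H.-W. Ryoo, T. Jiralerspong, M.G. Perich, L. Mazzucato and G. Lajoie, Expressivity of neural networks with random weights and learned biases, arXiv:2407.00957.
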